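# On the Outdegree at Which Recursive Neural Networks Acquire Local Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Frasconi, Gori and Sperduti claimed that a recursive network has no suboptimal local minima once it has a hidden unit for each distinct subgraph of its training set. Their bound ignores the outdegree of the graphs. We show that for tanh units the outdegree is decisive, and that the dividing line lies between two and three.

Call a local minimum *intrinsic* if no network with nearly the same hidden states and output weights has smaller error. Every local minimum at which the states of the children are linearly independent is of this kind. On unlabelled graphs of outdegree two, on binary parse trees and on strings, the claimed width excludes all suboptimal intrinsic minima. On a suitable set of ternary trees, no width does.

We also prove that a one-hidden-layer tanh perceptron on pairs of symbols has no suboptimal local minima, in the ordinary sense, once it has one unit per example. This fails for triples of symbols.

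## 1 Introduction

A recursive network classifies a directed ordered acyclic graph (DOAG) by computing a state, or *pointer*, for each node from the pointers of its children [Sperduti and Starita, 1997]. Frasconi, Gori and Sperduti [1997] called the number of distinct sub-DOAGs of a training set its *power pointer*. They sketched a proof that this many hidden units remove all local minima of positive error; see also [Gori *et al.*, 2000].

Their argument followed those of Poston *et al.* [1991] and Yu and Chen [1995] for multilayer perceptrons, and the theorem of Yu and Chen is now known to be false. Sigmoidal perceptrons of arbitrary width can have suboptimal local minima [Petzka and Sminchisescu, 2018]. For generic inputs of low dimension, suitable real targets always produce them [Ding *et al.*, 2019]. The general results that survive assume nondegeneracy [Nguyen and Hein, 2017] or exclude only basins [Li *et al.*, 2018]. The classical cases in which ordinary sigmoidal networks are free of local minima are linearly separable data [Gori and Tesi, 1992] and the four patterns of XOR [Hamey, 1998; Sprinkhuizen-Kuyper and Boers, 1998].

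The counterexamples rely on real-valued patterns. A set of graphs with binary targets offers no real numbers to tune, so its combinatorics must decide. In this paper we ask how much branching is needed to create a local minimum that no width removes.

We first show that, at the power pointer, a recursive network behaves like a perceptron whose input symbols are the *names* of the children of a node. The outdegree becomes the number of symbols in a pattern. For two symbols, an identity satisfied by tanh gives a maximum principle, which rules out suboptimal local minima for every training set. For three symbols, we construct a training set with local minima that are nearly as bad as the zero network, at every width from the power pointer upward.

The construction refutes Theorem 1 and Corollary 1 of [Frasconi *et al.*, 1997] as stated. The positive result recovers their bound for outdegree two with one qualification: where the pointers of the children are linearly dependent, nearness of networks is measured by their pointers instead of their recurrent weights. For perceptrons no qualification is needed.

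## 2 Recursive networks and their slots

We use the model of [Frasconi *et al.*, 1997] with $f=\tanh$.

- *Learning environment.* There are $L$ DOAGs, each with a supersource and a target $d^-$ or $d^+$, where $-1<d^-<d^+<1$. We identify nodes that unfold into the same labelled ordered tree, since no network distinguishes them. Let $S$ be the resulting set of nodes and $T\subseteq S$ the set of supersources. Then $P=|S|$ is at most the power pointer. We assume that no element of $T$ has both targets. The collection is a *Chinese box* if every sub-DOAG of a member is a member.

  A label $\mathbf u_v$ is either zero (*blank*) or a one-hot vector (a *symbol*). The collection *has $O$ slots* if all outdegrees are at most $O$ and the nodes of outdegree $O$ are blank. The content $v[r]$ of slot $r$ is the $r$-th child of $v$, if there is one. The symbol of $v$, if any, goes in slot $O$. All remaining slots contain *nil*. A node is determined by the tuple $(v[1],\dots,v[O])$.

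  Unlabelled DOAGs of outdegree at most two have two slots. So do binary trees with symbols on the leaves, and strings of symbols.

- *Network.* A configuration $\omega=(\mathbf b,\mathbf W,\mathbf V_1,\dots,\mathbf V_O,\mathbf M)$ with $n$ hidden units computes
$$\mathbf a_v=\mathbf b+\mathbf W\mathbf u_v+\sum_{r\le \operatorname{outdeg}v}\mathbf V_r\mathbf x_{v[r]},\qquad \mathbf x_v=f(\mathbf a_v),\qquad z_v=m_0+\sum_{i=1}^n m_ix_{iv},\tag{1}$$
where $\mathbf M=(m_0,\dots,m_n)$. The output is $f(z_v)$. The pointers $\mathbf x_v$, $v\in S$, are the columns of a matrix $\mathbf X$.

- *Cost index.* A positive example costs $\beta_+(f(z_v)-d^+)$, where $\beta_+$ vanishes on $[0,\infty)$ and has negative derivative elsewhere. Negative examples are treated symmetrically [Sontag and Sussmann, 1989]. We assume that $\beta_\pm$ have locally Lipschitz derivatives, as does the *quadratic threshold cost*
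$$\beta_+(\alpha)=\tfrac12\min(\alpha,0)^2,\qquad \beta_-(\alpha)=\tfrac12\max(\alpha,0)^2 .$$
The positive results use only the following consequence:
$$E=\sum_{v\in T}\ell_v(z_v),\qquad \ell_v\ge0,\quad \ell_v'\text{ locally Lipschitz},\quad \ell_v'(z)=0\Rightarrow\ell_v(z)=0 .\tag{2}$$

Local minima are not required to be strict.

## 3 A bound on the outdegree for learning without local minima

Let $K_r\subseteq S$ be the set of nodes that occur as an $r$-th child, and put $\kappa=\max_r|K_r|\le P$.

**Definition 1** *A configuration is* regular *if, for each $r$, the pointers $\mathbf x_c$, $c\in K_r$, are linearly independent. A configuration $\omega$ is an* intrinsic local minimum *if there is $\varepsilon>0$ such that $E(\tilde\omega)\ge E(\omega)$ for every $\tilde\omega$ with $\|\tilde{\mathbf X}-\mathbf X\|+\|\tilde{\mathbf M}-\mathbf M\|<\varepsilon$.*

By continuity, an intrinsic local minimum is an ordinary one. A local minimum that is not intrinsic is caused only by the way the weights parametrize the pointers.

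**Definition 2** *A vector $a\in\mathbb R^S$ is* additive *if $a_v=\sum_r\pi_r(v[r])$ for some real functions $\pi_1,\dots,\pi_O$, called* potentials. *Let $\mathcal A$ be the space of additive vectors. The* slot perceptron *has parameters $(a_1,\dots,a_n)\in\mathcal A^n$ and $\mathbf M$. Its pointers are $x_{iv}=f(a_{iv})$, and its error $\bar E$ is computed from them as in (1) and (2). Regularity is defined as above.*

This is a one-hidden-layer perceptron that reads the $O$ slot contents as one-hot symbols. Its hidden units are not coupled to one another.

**Proposition 1**

1. *The activations and output weights of any configuration form a point of the slot perceptron with the same error. Every regular point arises in this way.*
2. *If $n\ge\kappa$, a configuration is an intrinsic local minimum exactly when its point is a local minimum of $\bar E$.*
3. *Every regular local minimum of $E$ is intrinsic.*
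4. *If $n\ge P$, then $E=0$ is attained.*

Proof: see Appendix A. □

For two slots, the number of units needed by the slot perceptron is bounded by a topological index.

**Definition 3** *The* sibling graph *of a collection with two slots is the simple bipartite graph having, for each $v\in T$, an edge from the left vertex $v[1]$ to the right vertex $v[2]$. Its* block size *$\lambda$ is the largest number of edges in a block, that is, in a bridge or a maximal 2-connected subgraph.*

Clearly $\lambda\le|T|\le P$.

**Theorem 1** *Suppose that the collection has two slots and $n\ge\max(\kappa,\lambda)$, as is the case whenever $n$ is at least the power pointer. Then every intrinsic local minimum has $E=0$. In particular, every regular local minimum of $E$ has $E=0$.*

Proof: see Appendix B. □

**Theorem 2** *Take the quadratic threshold cost and $d^\pm=\pm\frac12$. For every $\varepsilon\in(0,1)$ there is a Chinese box of $L$ unlabelled trees of outdegree at most three with the following property. For every $n\ge L$, the error attains $0$ and has a regular, intrinsic local minimum with*
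$$E\ge(1-\varepsilon)L/8 .$$
*The same holds for trees of outdegree at most two if branching nodes may carry symbols.*

Proof: see Appendix C. □

Here $L$ is the power pointer, and $L/8$ is the error of the network whose weights are all zero. Both conclusions of Theorem 1 therefore fail with a third slot, whether it holds a child or a label.

Without recursion, the dichotomy holds for all local minima in weight space.

**Theorem 3** *Consider a perceptron with one hidden layer of $n$ tanh units, biases, and one output.*

1. *Let the patterns be distinct pairs of symbols, each coded by concatenating two one-hot vectors. Let $\lambda$ be the block size of the bipartite graph they form. If $n\ge\lambda$, every local minimum of any cost satisfying (2) has zero error.*
2. *There is a set of triples of symbols, with targets $\pm\frac12$, on which the quadratic threshold cost has a local minimum of positive error for every $n\ge1$. Zero error is attained once $n$ reaches the number of patterns.*

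Proof: see Appendices B and C. □

Condition (2) includes the squared error with arbitrary real targets. The logistic function is $\frac12(1+\tanh(t/2))$, and Appendix A applies to it unchanged, so Theorems 1 and 3(1) also hold for logistic hidden units.

**Example 1** Take all unlabelled ordered trees of outdegree at most two and height at most $k\ge2$, with any targets. If $t$ is the number of such trees of height at most $k-1$, then $P=1+t+t^2$, $\kappa=t$ and $\lambda=P-1$. The classical argument excludes a suboptimal local minimum when all $P$ pointers are independent. At width $P$, Theorem 1 needs only the $t<\sqrt P$ pointers of the children to be independent. For intrinsic minima it needs no independence at all.

**Example 2** On strings, (1) is the usual first-order recurrent network. Each training string gives an edge joining its longest proper prefix to its last symbol. One unit per distinct nonempty prefix excludes suboptimal intrinsic minima for every finite language sample.

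**Example 3** Take any predicate of two variables, each ranging over $p$ symbols, such as a property of their sum modulo $p$. There are $p^2$ patterns in dimension $2p$, and they need not be linearly separable. By Theorem 3, $p^2$ units leave no suboptimal local minimum. The case $p=2$ includes XOR, for which two units are known to suffice.

## 4 Conclusions

For tanh networks, the power pointer excludes suboptimal intrinsic minima when each node combines at most two objects. When a node may combine three, no width excludes them. The same threshold separates the symbolic data for which the claim of Yu and Chen always holds from those for which it can fail.

Theorem 1 does not exclude weight-space minima at which the pointers of the children are dependent. It shows that at any such minimum of positive error, some network with arbitrarily close pointers and output weights does better. We do not claim that $\lambda$ is the least sufficient width. The proof also uses a special identity of tanh, and does not cover all the sigmoids admitted in [Frasconi *et al.*, 1997].

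## Appendix

### A. Removing the recursion

Transferring local minima through a locally open parametrization is a standard device; see [Levin *et al.*, 2025].

**Lemma 1** *For any finite set $S$ of distinct $O$-tuples, the functions $a\mapsto f(a_v)$, $v\in S$, are linearly independent on every nonempty open subset of $\mathcal A$.*

Proof: By analyticity, a relation $\sum_wc_wf(a_w)=0$ on an open set holds for all potentials. Differentiate it once in each of the variables $\pi_1(v[1]),\dots,\pi_O(v[O])$. Only the term $w=v$ depends on all of them. Thus $c_vf^{(O)}\equiv0$, and $c_v=0$. □

**Proof of Proposition 1.**

(1) Given $\omega$, define potentials with values in $\mathbb R^n$ by
$$\pi_r(\mathrm{nil})=\mathbf b/O,\qquad \pi_r(c)=\mathbf b/O+\mathbf V_r\mathbf x_c,\qquad \pi_O(\mathbf u)=\mathbf b/O+\mathbf W\mathbf u,\tag{3}$$
for children $c\in K_r$ and symbols $\mathbf u$. Then $\mathbf a_v=\sum_r\pi_r(v[r])$, so every unit has additive activations.

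Conversely, take a regular point with potentials $\pi_r$ and pointers $\mathbf x_c$. Choose weights satisfying
$$\mathbf b=\sum_r\pi_r(\mathrm{nil}),\qquad \mathbf W\mathbf u=\pi_O(\mathbf u)-\pi_O(\mathrm{nil}),\qquad \mathbf V_r\mathbf x_c=\pi_r(c)-\pi_r(\mathrm{nil}).\tag{4}$$
These equations are solvable because the symbols are independent, as are the pointers of $K_r$. By induction on height, this network has the prescribed activations.

(2) A local minimum of $\bar E$ gives an intrinsic one, by part 1 and the continuity of $f^{-1}$.

For the converse, Lemma 1 shows that the vectors $(f(a_v))_{v\in S}$, $a\in\mathcal A$, span $\mathbb R^S$. If $n\ge\kappa$, some maximal minor of $\mathbf X_r=[\mathbf x_c]_{c\in K_r}$ is therefore a nonzero analytic function on $\mathcal A^n$, for each $r$. So regular points are dense.

If the point of $\omega$ is not a local minimum of $\bar E$, it lies in the closure of the open set $\{\bar E<E(\omega)\}$. It is then a limit of regular points of smaller error, and these are realized by part 1.

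(3) Let $\omega$ be regular. By a linear right inverse of the map from potentials to additive vectors, nearby points of $\mathcal A^n$ have potentials close to (3). Their matrices $\tilde{\mathbf X}_r$ still have full column rank. Write the last equation of (4) as $\tilde{\mathbf V}_r\tilde{\mathbf X}_r=\tilde\Pi_r$, and solve it with the pseudoinverse:
$$\tilde{\mathbf V}_r=\mathbf V_r+(\tilde\Pi_r-\mathbf V_r\tilde{\mathbf X}_r)\tilde{\mathbf X}_r^{+}.$$
Keep any unused columns of $\mathbf W$ fixed. The resulting weights tend to those of $\omega$ as the point tends to that of $\omega$. Hence, if $\omega$ is a local minimum of $E$, its point is a local minimum of $\bar E$.

(4) By the spanning property, there is a point with $\operatorname{rank}\mathbf X=P$. It is regular, hence realized, and $\mathbf M$ can give the $z_v$ arbitrary values. □

### B. Two slots

On a bipartite graph, an additive vector assigns $\pi_1(s)+\pi_2(t)$ to the edge $st$. Call a vector $y$ on the edges *balanced* if its sum over the edges at each vertex is zero. Equivalently, $y$ is orthogonal to all additive vectors.

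**Lemma 2** *On a simple bipartite graph, let $y$ be balanced and $a$ additive, with $y_va_v\ne0$ for some edge $v$. Then each of the quadratic forms*
$$\delta\mapsto\sum_vy_v\tanh(a_v)\,\delta_v^2,\qquad\qquad \delta\mapsto\sum_vy_va_v\,\delta_v^2$$
*takes both signs on additive vectors $\delta$.*

Proof: Write either form as $\sum_vw_v\delta_v^2$, and regard it as a form in the potentials of $\delta$. Its matrix has off-diagonal entry $w_v$ for each edge $v$, and diagonal entry $D_s=\sum_{v\ni s}w_v$ for each vertex $s$. The matrix is nonzero.

It suffices to find positive numbers $p_s$ with $\sum_sp_sD_s=0$. A semidefinite matrix with this property has zero diagonal, and is therefore zero.

For the second form take $p_s=1$, which gives $\sum_sD_s=2\sum_vy_va_v=0$.

For the first, let $a_{st}=\pi_1(s)+\pi_2(t)$. Put $p_s=e^{2\pi_1(s)}$ on the left and $p_t=e^{-2\pi_2(t)}$ on the right. Then
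$$(p_s+p_t)\tanh a_{st}=p_s-p_t .\tag{5}$$
Since $y$ is balanced, summing over all vertices gives
$$\sum_sp_sD_s=\sum_{v=st}w_v(p_s+p_t)=\sum_{v=st}y_v(p_s-p_t)=0 .\qquad\square$$

This is the trace argument behind the elliptic maximum principle. Identity (5) expresses the classical fact that $p/(p+q)$ is annihilated by $p\,\partial_p^2+q\,\partial_q^2$, the generator of two independent branching diffusions [Feller, 1951].

**Proof of Theorems 3(1) and 1.** The weights of a perceptron map linearly onto the parameters of Definition 2. In view of this and Proposition 1, it suffices to show that $\bar E$ has no local minimum of positive error when $O=2$ and $n\ge\lambda$.

Suppose that $(a_1,\dots,a_n,\mathbf M)$ is one. Put $\rho_v=\ell_v'(z_v)$ for $v\in T$. By (2), $\rho\ne0$.

1. *Every $m_i$, $i\ge1$, is nonzero.* We move along a flat direction, as in [Kawaguchi, 2016]. If $m_i=0$, replacing $a_i$ by any nearby $\tilde a_i$ leaves all $z_v$ unchanged. This gives another local minimum with the same $\rho$. Stationarity in $m_i$ yields $\sum_v\rho_vf(\tilde a_{iv})=0$ for all such $\tilde a_i$, contrary to Lemma 1.

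2. *Restriction to a block.* Let $H$ be the edge set of a block for which $R=\{v\in H:\rho_v\ne0\}$ is nonempty.

   Every additive vector on $H$ extends to an element of $\mathcal A$ that vanishes on $T\setminus H$. To see this, write it as $\xi(s)-\xi(t)$. When the edges of $H$ are deleted, distinct vertices of the block lie in distinct components, so $\xi$ extends to a function that is constant on each component.

   We use only perturbations of this kind, and all sums over $v$ now run over $H$. By stationarity in $a_i$ and step 1, the vector $y_{iv}=\rho_vf'(a_{iv})$ is balanced on $H$ for each $i$.

3. *Perturbations with no first-order effect.* For an $n$-tuple $\delta=(\delta_1,\dots,\delta_n)$ of additive vectors on $H$, define
$$(J\delta)_v=\sum_im_if'(a_{iv})\delta_{iv},$$
$$Q_i(\delta_i)=m_i\sum_v\rho_vf''(a_{iv})\delta_{iv}^2,\qquad C_i(\delta_i)=m_i\sum_v\rho_vf'''(a_{iv})\delta_{iv}^3 .$$
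The form $Q_i$ is the inner Hessian of [Ding *et al.*, 2026]. If $J\delta=0$, the perturbation $t\delta$ changes each $z_v$ by $O(t^2)$. Since $\ell_v'$ is locally Lipschitz, the error changes by
$$\frac{t^2}2\sum_iQ_i(\delta_i)+\frac{t^3}6\sum_iC_i(\delta_i)+O(t^4).\tag{6}$$
By step 2, the image of $J$ is orthogonal to the nonzero vector $\rho|_H$. Hence
$$\operatorname{rank}J\le|H|-1<n.\tag{7}$$

4. *Active and idle units.* Call unit $i$ *idle* if $a_{iv}=0$ for all $v\in R$, and *active* otherwise. Since $f''=-2ff'$,
$$Q_i(\delta_i)=-2m_i\sum_vy_{iv}\tanh(a_{iv})\delta_{iv}^2 .$$
For an active unit, $Q_i$ takes a negative value by Lemma 2. For an idle unit, $Q_i=0$ and $C_i(\delta_i)=-2m_i\sum_v\rho_v\delta_{iv}^3$. Moreover $y_i=\rho|_H$ for such a unit, so $\rho|_H$ is balanced if any unit is idle.

   Let $\mathcal N$ be the space of $u\in\ker J$ with $u_i=0$ for all active $i$. On $\mathcal N$ the quadratic term of (6) is zero, so minimality forces the cubic term to vanish identically. Evaluating it at $u+tw$ and taking the coefficient of $t^2$ gives
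$$\sum_{i\text{ idle}}m_i\sum_v\rho_vu_{iv}w_{iv}^2=0\qquad\text{for all }u,w\in\mathcal N.\tag{8}$$
   Let $I$ be the set of $i$ for which $u_i|_R\ne0$ for some $u\in\mathcal N$. A real vector space is not a finite union of proper subspaces. We may therefore fix one $u\in\mathcal N$ with $u_i|_R\ne0$ for all $i\in I$.

5. *Contradiction.* Choose an additive vector $\delta_i$ for every unit:

   (a) if $i$ is active, with $Q_i(\delta_i)<0$;

   (b) if $i$ is idle and not in $I$, equal to $1$ on every edge of $H$;

   (c) if $i\in I$, with $m_i\sum_v\rho_vu_{iv}\delta_{iv}^2>0$, which is possible by the second form in Lemma 2.

   By (7), there is a nonzero $c\in\mathbb R^n$ with $w=(c_1\delta_1,\dots,c_n\delta_n)\in\ker J$. By (6), $\sum_ic_i^2Q_i(\delta_i)\ge0$, so $c_i=0$ in case (a). Thus $w\in\mathcal N$. The definition of $I$ then gives $c_i=0$ in case (b), and (8) gives $c_i=0$ in case (c). Hence $c=0$, a contradiction. □

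### C. Three slots

We use the duplication of units of Fukumizu and Amari [2000], and choose residuals by linear independence as in [Ding *et al.*, 2019]. The additional work is to do this with symbolic inputs, binary targets and no repeated example.

Let $\Gamma=\{-3,\dots,3\}^3$ and $h>0$. For $g\in\Gamma$ put $s=g_1+g_2+g_3$ and $a_g=hs$. A function on $\Gamma$ is *pairwise* if it is a sum of functions of two coordinates. The alternating sum of a pairwise function over the eight corners of any box is zero.

**Lemma 3** *Let $q$ be pairwise, $\varphi$ additive, and $c_0,c_1$ real. If*
$$f''(a_g)q_g+f'(a_g)\varphi_g+c_1f(a_g)+c_0=0\qquad\text{for all }g\in\Gamma,\tag{9}$$
*then $q=0$.*

Proof: On the plane $s=0$, equation (9) says that $\varphi+c_0=0$. Write $\varphi_g+c_0=\sum_r\pi_r(g_r)$ with $\pi_r(0)=0$. The permutations of $(j,-j,0)$ show that all three $\pi_r$ equal one odd function $\pi$. The points $(j,1,-j-1)$, $j=1,2$, give $\pi(j+1)=\pi(j)+\pi(1)$. Hence $\varphi_g=cs-c_0$ for a constant $c$.

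For $s\ne0$ we have $f''(a_g)\neq0$, so by (9) $q_g$ depends only on $s$. The alternating sums over unit cubes show that its third differences in $s$ vanish on $s=1,\dots,9$. On that range it therefore equals a polynomial $p(s)$ of degree at most two. Multiplying (9) by $\cosh^3hs$ gives
$$-2p(s)\sinh hs+(cs-c_0)\cosh hs+c_1\sinh hs\cosh^2hs+c_0\cosh^3hs=0$$
for $s=1,\dots,9$.

The left side is a combination of the eight functions $e^{\pm3hs}$ and $s^ke^{\pm hs}$, $k=0,1,2$. By the usual Rolle argument, a nontrivial combination of these has at most seven real zeros. So all its coefficients vanish. Those of $e^{\pm3hs}$ give $c_0=c_1=0$. Those of $e^{\pm hs}$ then give $2p(s)=cs=-2p(s)$, so $c=0$. By (9), $q$ vanishes wherever $s\ne0$.

Finally, take $g$ with $s=0$. Two of its coordinates are both nonnegative or both nonpositive. Form a box in $\Gamma$ by moving these two by $2$ in the same direction, and the third by $\pm1$. Its only corner with $s=0$ is $g$, so $q_g=0$. □

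**Proof of Theorems 2 and 3(2).**

1. *Residuals.* Choose $0<h\le1/100$ with $e^{2h}$ rational. By Lemma 3, the rule
$$f''(a)q+f'(a)\varphi+c_1f(a)+c_0\ \longmapsto\ \sum_gq_g$$
is a well-defined linear functional on a subspace of $\mathbb R^\Gamma$. Extending it to $\mathbb R^\Gamma$ gives a nonzero $\tau$ with
$$\sum_g\tau_g=\sum_g\tau_gf(a_g)=\sum_g\tau_gf'(a_g)\varphi_g=0,\qquad \sum_g\tau_gf''(a_g)q_g=\sum_gq_g\tag{10}$$
for all additive $\varphi$ and pairwise $q$. This linear system has rational coefficients, so we may take $\tau$ rational.

2. *Targets and multiplicities.* Let $D$ be a common denominator of the numbers $f(a_g)$, and choose $\mu\in[1,2]$ with $e^{2\mu/D}$ rational. Put $z_g=\mu f(a_g)$. Then $f(z_g)$ is rational and $|z_g|\le18h<\frac14$.

   For $|z|\le\frac14$ and $o=f(z)$, an example with target $\pm\frac12$ has cost $\ell_\pm(z)=\frac12(o\mp\frac12)^2$, and
$$\ell_\pm'=(o\mp\tfrac12)(1-o^2),\qquad \ell_\pm''=(1-o^2)(1-3o^2\pm o)>0 .$$
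   Give $g$ the negative target if $\tau_g>0$ and the positive target otherwise. Let $\rho_g$ be the derivative of the corresponding cost at $z_g$. It is rational and nonzero, and $\tau_g/\rho_g\ge0$. Hence there are an integer $N>0$ and integers $N_g\ge0$ with
$$N_g\rho_g=N\tau_g .$$
   Fix $\nu\ge\max_gN_g$ and sets $Z_g\subseteq\mathbb Z_\nu$ with $|Z_g|=N_g$.

3. *The trees.* For $1\le t\le7\nu$, let $B_t$ be the chain with $t$ nodes, and let $F_t$ be the tree whose root has two copies of $B_t$ as children. These $14\nu$ *auxiliary* trees are positive examples. Rename the $F_t$ as $F(j,\xi)$, with $-3\le j\le3$ and $\xi\in\mathbb Z_\nu$.

   For every $g\in\Gamma$ and every $(\xi_1,\xi_2,\xi_3)$ with $\xi_1+\xi_2+\xi_3\in Z_g$, add the *main* tree of type $g$ whose root has children
$$F(g_1,\xi_1),\quad F(g_2,\xi_2),\quad F(g_3,\xi_3).$$
   Give it the target of $g$. There are $\nu^2N_g$ main trees of type $g$. All the trees are distinct and form a Chinese box, so $P=L$. For $n\ge L$, Proposition 1(4) shows that $E=0$ is attained.

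4. *The configuration.* For every unit and every slot set $\pi_r(F(j,\xi))=hj$. Each unit then has activation $a_g$ on the main trees of type $g$.

   The remaining potentials can give the auxiliary trees arbitrary activations. Indeed, choose $\pi_1(\mathrm{nil})$ to fix that of $B_1$, then $\pi_1(B_t)$ for $B_{t+1}$, and then $\pi_2(B_t)$ for $F_t$. Since $n\ge L\ge14\nu$, we may make their pointers linearly independent vectors in $(0.9,1)^n$.

   All children are auxiliary, so this point is regular. By Proposition 1(1) it comes from a recursive network. Put $m_0=0$ and $m_i=\mu/n$.

   Auxiliary trees have output above $\tanh0.9>\frac12$, and cost nothing near this point. A main tree of type $g$ has $z_v=z_g$. At least $\nu^2$ trees are main, so
$$E\ge\tfrac12\left(\tfrac12-18h\right)^2(1-14/\nu)\,L .$$
   This is at least $(1-\varepsilon)L/8$ if $h$ is chosen small and then $\nu$ large.

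5. *Minimality.* For a main tree $v$ of type $g$, write $\rho_v=\rho_g$ and $a_v=a_g$. For additive $\delta$ define
$$G(\delta)=\sum_{v\text{ main}}\rho_vf(a_v+\delta_v).$$
   On main trees, $\delta_v=\sum_r\eta_r(g_r,\xi_r)$ for some functions $\eta_r$. Let $\varphi_g$ and $q_g$ be the means of this expression and of its square over all $(\xi_1,\xi_2,\xi_3)\in\mathbb Z_\nu^3$. Then $\varphi$ is additive and $q$ is pairwise.

   Among the main trees of type $g$, any two of the $\xi_r$ take each pair of values exactly $N_g$ times. Therefore
$$\sum_{v\text{ of type }g}\delta_v=\nu^2N_g\varphi_g,\qquad \sum_{v\text{ of type }g}\delta_v^2=\nu^2N_gq_g\le\nu^3q_g .$$
   By (10), $\sum_{v\text{ main}}\rho_v=0$, and both $G$ and its first derivative vanish at $0$. Its second derivative in the direction $\delta$ is
$$N\nu^2\sum_gq_g\ \ge\ \frac N\nu\sum_{v\text{ main}}\delta_v^2 .$$
   Taylor's theorem gives $G(\delta)\ge0$ for all small additive $\delta$.

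   Now perturb each unit by a small additive vector $\delta_i$, and change $\mathbf M$ slightly, so that $\tilde m_i>0$ for $i\ge1$. By the convexity found in step 2, the error increases by at least
$$\sum_{v\text{ main}}\rho_v(\tilde z_v-z_v)=\sum_{i=1}^n\tilde m_iG(\delta_i)\ge0 .$$
   The point is a local minimum of $\bar E$. By Proposition 1(2), the configuration is an intrinsic local minimum, and hence a local minimum of $E$.

6. *Variants.* For the last assertion of Theorem 2, replace the third child $F(g_3,\xi_3)$ by a symbol $(g_3,\xi_3)$ on the root. The collection still has three slots, and the proof is unchanged.

   For Theorem 3(2), keep only the main trees and read them as triples of symbols. Step 5 applies for every $n\ge1$. Lemma 1 gives zero error once $n$ reaches the number of patterns. □
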